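# A short convergence proof for parallel hybrid extragradient methods with nonself-mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence of the parallel hybrid Mann- and Halpern-extragradient methods. These methods solve finitely many equilibrium problems and fixed point problems for nonexpansive nonself-mappings, posed on different closed convex subsets of a real Hilbert space. We assume that a common solution exists. The bifunctions are pseudomonotone, of Lipschitz type, convex and lower semicontinuous in the second variable, and weakly upper semicontinuous in the first. The step size obeys the usual Lipschitz bound, the averaging weights stay away from 1, and the Halpern weights tend to 0. One argument covers both methods. It needs neither joint weak continuity nor a positive lower bound on the weights.

## 1. INTRODUCTION

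Consider a nonempty closed convex set $C$ in a real Hilbert space $H$ and a function $f:C\times C\to\mathbb R$. The solutions of the associated equilibrium problem form the set
$$EP(f)=\{q\in C: f(q,t)\ge 0,\ \forall t\in C\}.$$
For pseudomonotone $f$, Quoc, Muu and Hien [2] studied the extragradient step
$$y=\operatorname*{argmin}_{t\in C}\Big\{\rho f(x,t)+\tfrac12\|t-x\|^2\Big\},\qquad z=\operatorname*{argmin}_{t\in C}\Big\{\rho f(y,t)+\tfrac12\|t-x\|^2\Big\}.$$
Anh [3] combined it with a nonexpansive mapping and a hybrid projection. Hieu, Muu and Anh [4] gave parallel versions for finite families on one set, and Hieu [5] treated equilibrium problems with different constraint sets.

The paper [1] allows each bifunction and each nonexpansive mapping its own domain. Its main results, Theorems 3.5 and 3.8, state that a Mann-type and a Halpern-type method converge strongly to the common solution nearest to the starting point.

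The proofs in [1] and [4] rest on several imported results:

- two estimates for the extragradient step, obtained through subdifferentials and normal cones;
- closedness and convexity of the solution sets;
- the demiclosedness principle;
- a convergence criterion of Kadec–Klee type.

The abstract principle of Haugazeau [6] and Bauschke and Combettes [7] (see also [8, 9]) supplies the last item. To apply it, one must still show that the solution set is closed and convex and contains the weak cluster points.

In this paper we prove both theorems of [1] without importing any of these results. We keep the classical outline of a hybrid projection proof and shorten it in four ways.

1. One inequality with a free test point (Lemma 2.2) replaces both extragradient estimates. At a solution it controls the iterates, and at an arbitrary point it shows that a weak limit is a solution.
2. The projection already present in the algorithm forces the extragradient displacement to vanish. This takes one line and replaces the long expansion leading to [1, (3.5)].
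3. Only one weak cluster point is used, and it is identified as the nearest solution afterwards. Closedness and convexity of the solution set are never needed.
4. The Mann and Halpern methods are treated together, and the Mann stopping rule follows from the convergence theorem.

The resulting Theorem 3.4 assumes that a common solution exists and that conditions (A1)–(A4) and (P) below hold. These follow from the hypotheses of [1]. Joint weak continuity is relaxed to separate semicontinuity, and the condition $\liminf\beta_n>0$ of [1] is removed.

Several ingredients are known. Lemma 2.1 is the standard three-point inequality; see Chen and Teboulle [10] and, for proximal steps in equilibrium problems, Flåm and Antipin [11]. The free test point follows Nemirovski's analysis of the prox-method [12], and a related passage to the limit appears in [13]. The computation for fixed points is Opial's [14]. The observation that one feasible weak cluster point suffices is, as we recall it, due to Combettes [15]. Conditions (A1) and (A4) appear, for example, in [16] and [17], respectively. Our contribution is the shorter proof assembled from these ideas.

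## 2. PRELIMINARIES

Throughout this section, $C\subset H$ is nonempty, closed and convex. We use only the following textbook facts [18].

- Bounded sequences in $H$ have weakly convergent subsequences.
- The set $C$ is weakly closed, and the norm is weakly lower semicontinuous.
- If $g:C\to\mathbb R$ is convex and lower semicontinuous and $a\in H$, then $g+\|\cdot-a\|^2$ has a unique minimizer on $C$. For $g=0$, this minimizer is the projection $P_Ca$.

We impose the following conditions on $f:C\times C\to\mathbb R$.

- **(A1)** $f(y,q)\le0$ for all $y\in C$ and $q\in EP(f)$.
- **(A2)** There are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
- **(A3)** $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.
- **(A4)** $\limsup_n f(y_n,t)\le f(y,t)$ whenever $y_n,y,t\in C$ and $y_n\rightharpoonup y$.

Pseudomonotonicity, that is, $f(x,y)\ge0\Rightarrow f(y,x)\le0$, implies (A1). Joint weak continuity implies (A4) and the semicontinuity in (A3). Hence conditions (i)–(iv) of [1] imply (A1)–(A4).

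**Lemma 2.1.** *Let $g:C\to\mathbb R$ be convex, let $a\in H$, and let $b$ minimize $h=g+\|\cdot-a\|^2$ on $C$. Then*
$$g(b)+\|a-b\|^2+\|b-t\|^2\le g(t)+\|a-t\|^2,\qquad\forall t\in C.$$
*In particular,*
$$\|a-P_Ca\|^2+\|P_Ca-t\|^2\le\|a-t\|^2,\qquad\forall t\in C.\tag{2.1}$$

*Proof.* For $0<s<1$,
$$h(b)\le h((1-s)b+st)\le(1-s)h(b)+sh(t)-s(1-s)\|b-t\|^2.$$
Subtract $h(b)$, divide by $s$ and let $s\to0$. ∎

**Lemma 2.2.** *Let $f$ satisfy (A2) and (A3), and let $0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$. For $x\in H$, put $p=P_Cx$ and*
$$y=\operatorname*{argmin}_{t\in C}\Big\{\rho f(p,t)+\tfrac12\|t-p\|^2\Big\},\qquad z=\operatorname*{argmin}_{t\in C}\Big\{\rho f(y,t)+\tfrac12\|t-p\|^2\Big\}.$$
*Then, with $\kappa=\frac12-\rho c_1>0$,*
$$\kappa\|x-y\|^2+\|z-t\|^2\le\|x-t\|^2+2\rho f(y,t),\qquad\forall t\in C.\tag{2.2}$$

*Proof.* Apply Lemma 2.1 to each of the minimizers $p,y,z$:
$$\begin{aligned}
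\|x-p\|^2+\|p-t\|^2&\le\|x-t\|^2,\\
2\rho f(p,y)+\|p-y\|^2+\|y-z\|^2&\le2\rho f(p,z)+\|p-z\|^2,\\
2\rho f(y,z)+\|p-z\|^2+\|z-t\|^2&\le2\rho f(y,t)+\|p-t\|^2.
\end{aligned}$$
Add these inequalities and bound $f(p,z)-f(p,y)-f(y,z)$ by (A2). This gives
$$\|x-p\|^2+2\kappa\|p-y\|^2+(1-2\rho c_2)\|y-z\|^2+\|z-t\|^2\le\|x-t\|^2+2\rho f(y,t).$$
The third term is nonnegative. Since $2\kappa\le1$, the first two sum to at least $\kappa\|x-y\|^2$. ∎

## 3. MAIN RESULTS

The following assumptions hold throughout this section. The sets $U_1,\dots,U_N,V_1,\dots,V_M\subset H$ are nonempty, closed and convex. Each $f_i:U_i\times U_i\to\mathbb R$ satisfies (A1)–(A4) with common constants $c_1,c_2$. Each $S_j:V_j\to H$ is nonexpansive, and
$$\mathcal F=\bigcap_{i=1}^N EP(f_i)\cap\bigcap_{j=1}^M \operatorname{Fix}(S_j)\ne\emptyset.$$

**Algorithm 3.1.** (Parallel hybrid extragradient method [1])

**Step 0.** Fix $x_1\in H$, $\{\alpha_n\},\{\beta_n\}\subset[0,1)$ and $0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$. Use either $a_n=x_n$ for all $n$ (*Mann case*) or $a_n=x_1$ for all $n$ (*Halpern case*). For $n=1,2,\dots$, carry out Steps 1–4, breaking ties arbitrarily.

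**Step 1.** For each $i$, let $y_{i,n}$ and $z_{i,n}$ be the points $y$ and $z$ of Lemma 2.2 for $(C,f,x)=(U_i,f_i,x_n)$. Let $z_n$ be one of the $z_{i,n}$ farthest from $x_n$.

**Step 2.** For each $j$, compute
$$w_n=\beta_nx_n+(1-\beta_n)z_n,\qquad v_{j,n}=P_{V_j}w_n,\qquad u_{j,n}=\alpha_na_n+(1-\alpha_n)S_jv_{j,n}.$$

**Step 3.** Let $j_n$ maximize $\|u_{j,n}-x_n\|^2+\|v_{j,n}-x_n\|^2$, and put $u_n=u_{j_n,n}$ and $v_n=v_{j_n,n}$.

**Step 4.** Put $x_{n+1}=P_{C_n\cap Q_n}x_1$, where
$$\begin{aligned}
C_n&=\{t\in V_{j_n}:\|u_n-t\|^2+\|v_n-t\|^2\le\alpha_n\|a_n-t\|^2+(2-\alpha_n)\|x_n-t\|^2\},\\
Q_n&=\{t\in V_{j_n}:\langle x_1-x_n,t-x_n\rangle\le0\}.
\end{aligned}$$

The two cases are Algorithms 3.1 and 3.6 of [1], whose stopping tests are treated in Corollary 3.5. The sets $C_n$ and $Q_n$ are closed and convex, because the terms $\|t\|^2$ cancel in the definition of $C_n$. Our condition on the weights is

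**(P)** $\limsup_n\alpha_n<1$ and $\limsup_n\beta_n<1$; in the Halpern case, also $\alpha_n\to0$.

**Lemma 3.2.** *The sequence $\{x_n\}$ is well defined, and for every $n$,*
$$\|w_n-v_n\|^2+\|v_n-q\|^2\le\|x_n-q\|^2,\qquad\forall q\in\mathcal F,\tag{3.1}$$
$$\|x_1-x_n\|^2+\|x_n-t\|^2\le\|x_1-t\|^2,\qquad\forall t\in\mathcal F\cup\{x_{n+1}\}.\tag{3.2}$$

*Proof.* The inequality in (3.2) is the one defining $Q_n$, rewritten. Suppose that $x_n$ is defined and that this inequality holds on $\mathcal F$, as it does for $n=1$. Since $\mathcal F\subset V_{j_n}$, we have $\mathcal F\subset Q_n$.

Let $q\in\mathcal F$. By (2.2) and (A1), $\|z_n-q\|\le\|x_n-q\|$. Hence $\|w_n-q\|\le\|x_n-q\|$, and (2.1) gives (3.1). Therefore
$$\|S_{j_n}v_n-q\|\le\|v_n-q\|\le\|x_n-q\|,$$
and convexity of $\|\cdot\|^2$ gives $q\in C_n$.

Thus $\mathcal F\subset C_n\cap Q_n$, so $x_{n+1}$ exists and lies in $Q_n$. Finally, (2.1) for the set $C_n\cap Q_n$ gives the induction hypothesis for $n+1$. ∎

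Put $r_n=\|x_1-x_n\|^2$, and write $b_n\approx b_n'$ when $\|b_n-b_n'\|\to0$. By (3.2), $\{r_n\}$ is bounded and $\|x_{n+1}-x_n\|^2\le r_{n+1}-r_n$. So $r_n$ increases to a finite limit $r$, and $x_{n+1}\approx x_n$. Since $\{x_n\}$ is bounded,
$$b_n\approx x_n\quad\Longrightarrow\quad\|b_n-t\|^2=\|x_n-t\|^2+o(1)\quad\text{for each fixed }t\in H.\tag{3.3}$$

**Lemma 3.3.** *If (P) holds, then $v_{j,n}\approx x_n$, $S_jv_{j,n}\approx x_n$ and $z_{i,n}\approx x_n$ for all $i$ and $j$.*

*Proof.* In both cases, the right side of the inequality defining $C_n$ tends to $0$ at $t=x_{n+1}\in C_n$. Hence $u_n\approx v_n\approx x_{n+1}\approx x_n$. By the choice of $j_n$, we get $u_{j,n}\approx v_{j,n}\approx x_n$ for every $j$. Also $\alpha_n(a_n-x_n)\to0$ in both cases, so
$$(1-\alpha_n)(S_jv_{j,n}-x_n)=(u_{j,n}-x_n)-\alpha_n(a_n-x_n)\to0.$$
Next, (3.1) and (3.3) give $w_n\approx v_n\approx x_n$, so
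$$(1-\beta_n)(z_n-x_n)=w_n-x_n\to0.$$
Now use (P) and $\|z_{i,n}-x_n\|\le\|z_n-x_n\|$. ∎

**Theorem 3.4.** *Under the standing assumptions of this section and (P), the set $\mathcal F$ has a unique point $P_{\mathcal F}x_1$ nearest to $x_1$. In both the Mann and the Halpern case, the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to this point.*

*Proof.* By Lemma 3.3 and (3.3), inequality (2.2) and the inequality $\|S_jv_{j,n}-S_jt\|^2\le\|v_{j,n}-t\|^2$ become, for each fixed $t$,
$$\kappa\|x_n-y_{i,n}\|^2\le2\rho f_i(y_{i,n},t)+o(1),\qquad t\in U_i,\tag{3.4}$$
$$\|x_n-S_jt\|^2\le\|x_n-t\|^2+o(1),\qquad t\in V_j.\tag{3.5}$$
Taking $t\in\mathcal F$ in (3.4) and using (A1), we get $y_{i,n}\approx x_n$.

Choose one weakly convergent subsequence $x_{n_k}\rightharpoonup\bar x$. The points $y_{i,n_k}\in U_i$ and $v_{j,n_k}\in V_j$ have the same weak limit, so $\bar x$ lies in every $U_i$ and every $V_j$. By (3.4) and (A4),
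$$f_i(\bar x,t)\ge\limsup_k f_i(y_{i,n_k},t)\ge0,\qquad\forall t\in U_i.$$
Expanding (3.5) at $t=\bar x$ gives
$$\|\bar x-S_j\bar x\|^2\le2\langle x_{n_k}-\bar x,\,S_j\bar x-\bar x\rangle+o(1)\to0.$$
Hence $\bar x\in\mathcal F$.

Weak lower semicontinuity gives $\|x_1-\bar x\|^2\le r$. So (3.2) at $t=\bar x$ yields, for the whole sequence,
$$\|x_n-\bar x\|^2\le r-r_n\to0.$$
Letting $n\to\infty$ in (3.2), we obtain $\|x_1-\bar x\|^2+\|\bar x-q\|^2\le\|x_1-q\|^2$ for all $q\in\mathcal F$. Thus $\bar x$ is the unique point of $\mathcal F$ nearest to $x_1$. ∎

The stopping tests of [1] return the same point.

**Corollary 3.5.** *Under the standing assumptions, $x_m=P_{\mathcal F}x_1$ in each of the following situations:*

(a) *in the Mann case, $x_{m+1}=x_m$;*

(b) *in either case, $y_{i,m}=x_m=S_jx_m$ for all $i$ and $j$.*

*Proof.* (a) From index $m$ on, keep the weights $\alpha_m,\beta_m$ and repeat the choices made at index $m$. The resulting run satisfies (P) and has $x_n=x_m$ for all $n\ge m$. Apply Theorem 3.4.

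(b) Here $P_{U_i}x_m=x_m=y_{i,m}$, so the two minimization problems in Step 1 coincide and $z_{i,m}=x_m$. Then (2.2) reads $f_i(x_m,t)\ge0$ for all $t\in U_i$. Hence $x_m\in\mathcal F$, and (3.2) shows that it is the unique nearest point. ∎

**Remark 3.6.** Theorem 3.4 contains Theorems 3.5 and 3.8 of [1], which assume in addition conditions (i)–(iv) of that paper, $\alpha_n,\beta_n\in(0,1)$ and $\liminf_n\beta_n>0$. The proofs in [1] use the expression $S_jx_n$, which is undefined when $x_n\notin V_j$. The proof above evaluates $S_j$ only on $V_j$.

## 4. THE NUMERICAL EXAMPLE

The iterates in the following example can be computed exactly. It illustrates both points of Remark 3.6.

**Example 4.1.** Let $N=1$, $U_1=H$ and $f_1(x,y)=\langle x,y-x\rangle$. This bifunction is monotone and satisfies (A1)–(A4) with $c_1=c_2=\frac12$. Fix a unit vector $e$, let $M=2$, and put
$$V_1=\{t:\langle t,e\rangle\ge0\},\qquad V_2=\{t:\langle t,e\rangle\le0\},\qquad S_jt=-t\quad(t\in V_j).$$
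Then $\mathcal F=\{0\}$. Run the Mann case with $\rho=\frac12$, $\alpha_n=\frac19$, $\beta_n=\frac15$ and $x_1=e$.

If $x_n=se$ with $0<s\le1$, then
$$z_n=\tfrac34x_n,\qquad w_n=v_{1,n}=\tfrac45x_n,\qquad u_{1,n}=-\tfrac35x_n,\qquad v_{2,n}=0,\qquad u_{2,n}=\tfrac19x_n.$$
The two quantities compared in Step 3 are $\frac{13}5s^2$ and $\frac{145}{81}s^2$, so $j_n=1$. Moreover,
$$C_n=\{t:0\le\langle t,e\rangle\le\tfrac5{18}s\}\subset Q_n.$$
It follows that $x_n=(5/18)^{n-1}e\to0$.

For $H=\mathbb R$, all hypotheses of [1, Theorem 3.5] hold, yet $S_2x_n$ is undefined for every $n$. For infinite-dimensional $H$, an orthonormal sequence $\{e_k\}$ satisfies $e_k\rightharpoonup0$ and $f_1(e_k,0)=-1\ne f_1(0,0)$. So $f_1$ is not jointly weakly continuous, while Theorem 3.4 still applies.
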